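\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\GG}{\mathcal G}
\newcommand{\EE}{\mathcal E}
\newcommand{\MM}{\mathcal M}
\newcommand{\NN}{\mathcal N}
\newcommand{\WW}{\mathsf W}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\DP}{\mathrm{DP}}
\newcommand{\CLWE}{\mathrm{CLWE}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Estimating the Cost of Fairness:\\ The Optimal Trade-off Between Labels and Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In regression, the cost of demographic parity, and of every profile complete fairness constraint, is determined by the laws of the Bayes regressor within the groups. We find the minimax rate for estimating these laws, their Wasserstein barycenter and the square root of the cost of demographic parity, as a function of the computing time $T$. In a linear model with $d$ sub-Gaussian features, access to unlabeled data, and $d\le n\le e^{\sqrt d}$ labels, the squared error is of order
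\[
\frac{d}{n\,\min\{\log T,\sqrt d\}}.
\]
An explicit post-processing step attains this rate. Its endpoint $\sqrt d/n$ is optimal unconditionally. The rest of the curve is optimal if continuous learning with errors requires exponential time. Under the worst-case quantum hardness of lattice problems alone, no polynomial-time method improves on the plug-in rate $d/n$ by a power of $d$.
\end{abstract}

\section{Introduction}

Lenders, employers and public agencies are increasingly asked to make their predictors fair, and a common objection is that fairness costs accuracy. The weight of this objection depends on a number, the accuracy that even the best fair predictor must give up. This number belongs to a population that is seen only through a sample. We ask how well it can be known.

Let $Y\in\R$ be an outcome, $X$ a set of covariates and $S\in[k]=\{1,\dots,k\}$ a sensitive variable with $\P(S=s)=\pi_s>0$. Write $\eta_s(x)=\E[Y\mid X=x,S=s]$ for the Bayes regressor. The \emph{cost of fairness} of a class $\GG$ of regressors is
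\[
\EE(\GG)=\inf_{g\in\GG}\E|Y-g(X,S)|^2-\E|Y-\eta_S(X)|^2 .
\]
The main example is \emph{demographic parity}, the class $\GG_\DP$ of regressors whose output is independent of $S$. Let $\mu_s$ be the law of $\eta_s(X)$ given $S=s$. Le Gouic, Loubes and Rigollet \cite{LLR20} and Chzhen et al.\ \cite{Chz20} proved that $\EE(\GG_\DP)=\sum_s\pi_sW_2^2(\mu_s,\bar\nu)$, where the Wasserstein barycenter $\bar\nu$ of the $\mu_s$ is the law of the best fair prediction. The first paper shows more. The \emph{fairness profile} $\bmu=(\mu_1,\dots,\mu_k)$ determines the cost of every constraint in a large family, called profile complete. It also estimates $\bar\nu$ by evaluating a fitted regressor on unlabeled data, proves consistency, and asks for rates of convergence.

Later work studied rates for learning the fair regressor itself \cite{CS22,FS23,Fuk25}, and the estimation of fairness--accuracy trade-offs from soft labels \cite{Sha26}. A plug-in estimator of the profile inherits the error of the regressor, whose square is of order $d/n$ in a linear model with $d$ features and $n$ labels. There are two reasons to hope for more. In discrete and nonparametric models, unbiased estimation of an approximating polynomial saves logarithmic factors \cite{LNS99,CL11,HJW18}. In linear models with known covariance, the explained variance can be estimated from about $\sqrt d$ labels \cite{Dic14,KV18}.

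The explained variance determines the profile of a centered Gaussian design, but not of a general one. The closest earlier result for general designs is due to Lee et al.\ \cite{Lee23}, who estimate the value of the best policy in a linear bandit. Given the higher moments of the features, they use $U$-statistics for the moments of a bounded linear score. They reach accuracy $\epsilon$ with $2^{O(1/\epsilon)}\sqrt d$ labels, and conjecture that the exponential factor cannot be removed in their problem.

\subsection*{Our contributions.}
We show that the best rate depends on the available computing time $T$, and we determine the dependence. For $d\le n\le e^{\sqrt d}$ and $T$ above a fixed polynomial in $n$, the minimax squared error for each of $\bmu$, $\bar\nu$ and $\sqrt{\EE(\GG_\DP)}$ is, up to constants,
\begin{equation}\label{eq:rate}
\frac{d}{n\,\min\{\log T,\sqrt d\}}.
\end{equation}
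This is Theorem~\ref{th:main}, and it has three parts.
\begin{itemize}
\item An explicit estimator attains \eqref{eq:rate} for every unknown sub-Gaussian design. It post-processes any given regressor, tolerates misspecification, and its guarantee covers all profile complete classes at once.
\item No estimator improves on $\sqrt d/n$. With unlimited time, estimating the whole profile is therefore no harder than detecting the presence of a signal, and the plug-in estimator loses a factor $\sqrt d$.
\item An estimator that improves on $d/(n\log T)$ in time $T$ solves the continuous learning with errors problem of \cite{BRST21} in subexponential time.
\end{itemize}
The first two parts and the reduction in the third are unconditional. Turning the reduction into a lower bound requires a hardness assumption, which we state in Section~\ref{s:lower}. In particular, for the law of one linear score, an exponential dependence on $1/\epsilon$ is not needed in the number of labels. Under that assumption it is needed in the running time when $n\le d$.

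Section~\ref{s:profile} fixes the notation and the model. Section~\ref{s:lower} contains the lower bounds, Section~\ref{s:est} the estimator, and Section~\ref{s:main} the resulting trade-off. All proofs are in Appendix~\ref{s:proofs}.

\section{Fairness profiles}\label{s:profile}

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the $L^p$ norm. On the real line, $W_2$ is the $L^2$ distance between quantile functions. Regressors may use independent randomization. The following notions are from \cite{LLR20}.

\begin{defi}[Profiles and PC classes]
The \emph{profile} $\mathsf P(g)$ of a regressor $g$ lists the laws of $g(X,S)$ given $S=1,\dots,k$. A class of regressors is \emph{profile complete} (PC) if membership depends only on the profile.
\end{defi}

Demographic parity, bounds on disparate impact and bounds on the mutual information between $g(X,S)$ and $S$ all define PC classes. We consider classes with at least one member of finite risk, and compare profiles using
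\[
\WW^2(\bmu,\bmu')=\sum_{s=1}^k\pi_sW_2^2(\mu_s,\mu_s').
\]
An estimate $\hat\bmu$ of the profile yields a barycenter $\hat\nu$, obtained by averaging quantile functions with weights $\pi_s$. It also yields estimated costs $\hat\EE(\GG)=\inf_{g\in\GG}\WW^2(\hat\bmu,\mathsf P(g))$. The next fact is essentially \cite[Theorem 3]{LLR20}.

\begin{prop}\label{pr:profile}
For every PC class $\GG$, $\EE(\GG)=\inf_{g\in\GG}\WW^2(\bmu,\mathsf P(g))$. Moreover,
\[
\sup_{\GG\ \mathrm{PC}}\Big|\sqrt{\hat\EE(\GG)}-\sqrt{\EE(\GG)}\Big|\le\WW(\hat\bmu,\bmu)
\qquad\text{and}\qquad
W_2(\hat\nu,\bar\nu)\le\WW(\hat\bmu,\bmu).
\]
\end{prop}

The number of groups $k\ge2$ and their weights are fixed and known. From each group we observe $n\ge2$ independent labeled pairs and an independent stream of unlabeled covariates. We are given a base regressor $f(x,s)$, possibly zero, and a feature map $\phi(x,s)\in\R^d$. Put $\Phi=\phi(X,S)$. For a fixed $K\ge2$, we assume that within each group, for all $v\in\R^d$ and $p\ge2$,
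\begin{equation}\label{eq:A}\tag{A}
\|\ip v\Phi\|_2\ge|v|,\qquad \|\ip v\Phi\|_p\le K\sqrt p\,|v|,\qquad \|Y\|_4\le K,\qquad\|f(X,S)\|_4\le K.
\end{equation}
The law of $\Phi$ is otherwise unknown, and its coordinates may be dependent. The \emph{linear model} is the set of distributions satisfying \eqref{eq:A} with $\Phi=X\in\R^d$, $f=0$ and $\eta_s(x)=\ip{\theta_s}x$.

An \emph{estimator running in time $T$} is a randomized circuit of size $T$ that reads digits of the data and outputs a number or finitely supported measures. As is customary for the problems considered below, we describe algorithms with real numbers and leave rounding implicit. Ours use only linear algebra, standard special functions and Gaussian or uniform sampling, all available to any precision in polynomial time.

\begin{defi}[Minimax risk in time $T$]
Fix one of the three losses
\[
\WW^2(\hat\bmu,\bmu),\qquad W_2^2(\hat\nu,\bar\nu),\qquad\Big(\sqrt{\hat\EE}-\sqrt{\EE(\GG_\DP)}\Big)^2 .
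\]
Then $\MM(n,d,T)$ is the infimum, over estimators running in time $T$, of the largest expected loss in the linear model. For $T=\infty$, all measurable estimators are allowed.
\end{defi}

Every statement about $\MM$ holds for each of the three losses. Constants $c,C>0$ depend at most on $K$ and the weights.

\section{Lower bounds on the minimax risk}\label{s:lower}

\subsection{A statistical lower bound}

If $Y$ is pure noise in all groups, fairness is free. If there is a weak signal in just one group, it is not. The classical detection bound for dense regression \cite{ITV10} therefore gives a first obstruction.

\begin{thm}\label{th:stat}
For all $n$ and $d$, $\MM(n,d,\infty)\ge c\min\{1,\sqrt d/n\}$.
\end{thm}

\subsection{A computational lower bound}

Following the approach of \cite{BR13}, we bound the risk of fast estimators by reduction from a problem believed to be hard.

\begin{defi}[Continuous learning with errors]
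In the problem $\CLWE_\ell$, one may draw independent pairs $(x,z)\in\R^\ell\times\R/\mathbb Z$ with $x\sim\NN(0,I_\ell)$. In the \emph{null} case, $z$ is uniform and independent of $x$. In the \emph{planted} case,
\[
z=\sqrt\ell\,\ip wx+\xi/10\pmod 1,
\]
where $w$ is an unknown unit vector and $\xi\sim\NN(0,1)$ is independent of $x$. An algorithm \emph{solves} the problem if it identifies each case with probability at least $0.95$.
\end{defi}

In the normalization of Bruna, Regev, Song and Tang, the parameters are $\gamma=\sqrt{2\pi\ell}\ge2\sqrt\ell$ and $\beta=\sqrt{2\pi}/10$. Their main theorem \cite{BRST21} gives the following. \emph{If $\CLWE_\ell$ can be solved in time polynomial in $\ell$, then a polynomial-time quantum algorithm approximates the problems GapSVP and SIVP within $\tilde O(\ell)$ on every lattice of dimension $\ell$.} See \cite{GVV22} for the relation to standard learning with errors. The fastest algorithms known to us take time $2^{\Theta(\ell)}$. For the sharp rate we assume that this cannot be improved:
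\begin{equation}\label{eq:H}\tag{H}
\text{there is $c_H>0$ such that, for all large $\ell$, $\CLWE_\ell$ cannot be solved in time $2^{c_H\ell}$.}
\end{equation}

\begin{thm}\label{th:comp}
Let $d\ge\ell+2$ and $T\ge nd$. If
\[
\MM(n,d,T)<c\,\frac{\min\{1,d/n\}}{\ell},
\]
then $\CLWE_\ell$ can be solved in time $T^C$.
\end{thm}

\begin{cor}\label{co:comp}
\textup{(i)} Fix $\alpha>0$ and an integer $b\ge1$, and let $n=d^b$. A polynomial-time estimator with worst-case risk at most $d^{1-\alpha}/n$ for all large $d$ yields a polynomial-time quantum algorithm approximating GapSVP and SIVP within a polynomial factor.

\textup{(ii)} Under \eqref{eq:H}, for all $T\ge nd$,
\[
\MM(n,d,T)\ge c\,\frac{\min\{1,d/n\}}{\log T}.
\]
\end{cor}

The hard designs carry a fine ripple in the direction of the regression vector $\theta$. Hidden non-Gaussian directions are a known source of hardness \cite{DKS17,BRST21}, including for the estimation of Wasserstein distances \cite{NR22}. The new difficulty is that our direction is not hidden, since the labels locate it to within $\sqrt{d/n}$. The reduction must produce these labels without knowing the secret. It first draws a noisy version of $\theta$, and then places the secret in the error that remains. The labels are generated from the noisy version by splitting their Gaussian noise, a device used in lattice cryptography by Brakerski and D\"ottling \cite{BD20}.

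\begin{rem}
In the hard instances, the noise is standard Gaussian, $\E XX^\top=I$, and the density of $X$ is within a constant factor of the standard Gaussian density. In the null case the cost of fairness is exactly zero. The bound thus applies already to testing whether the Bayes regressor is fair.
\end{rem}

\section{Estimation of the fairness profile}\label{s:est}

\subsection{A debiased post-processing step}

We treat each group separately and drop $s$ from the notation. Let $\operatorname{sinc}z=\sin(z)/z$, and let $h$ be the probability density proportional to
\[
\operatorname{sinc}^4(z/4)+\operatorname{sinc}^4(z/4-\pi/2).
\]
Write $H$ for its distribution function. Given $2m$ unlabeled points, set
\[
\varepsilon=\frac{\log(1+d/n)}{\log m}+\frac{\sqrt d+\log n}{n},\qquad
\omega=\frac1{\sqrt{C_0\varepsilon}},\qquad D=\lceil A\omega^2\rceil,\qquad M=\lceil\omega^2\rceil,
\]
where $A,C_0\ge1$ depend only on $K$. The target resolution is $1/\omega$. If $\omega<1$, we return $\hat\mu=\delta_0$.

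\medskip
\noindent\textbf{Algorithm to estimate one entry of the profile}
\begin{enumerate}
\item Let $\hat\Sigma$ be the average of $\phi(x)\phi(x)^\top$ over the first $m$ unlabeled points, and $\hat\Sigma^+$ its pseudoinverse. For each labeled pair, set $Z_i=\hat\Sigma^+\phi(X_i)\,(Y_i-f(X_i))$.
\item Call the other $m$ unlabeled points the \emph{evaluation points}. For each such point $x$, set $U_0(x)=1$ and, for $1\le j\le D$,
\[
U_j(x)=\binom nj^{-1}\sum_{i_1<\dots<i_j}\ip{Z_{i_1}}{\phi(x)}\cdots\ip{Z_{i_j}}{\phi(x)}.
\]
\item For each integer $-M\le y<M$, average over the evaluation points:
\[
\hat F(y)=\frac1m\sum_x\sum_{j=0}^D\frac{(-\omega)^j}{j!}\,H^{(j)}\big(y-\omega f(x)\big)\,U_j(x).
\]
\item Return the measure $\hat\mu$ with quantile function
\[
\hat Q(u)=\frac{-M+\#\{y:\hat F(y)<u\}}{\omega},\qquad 0<u<1.
\]
\end{enumerate}The sums in the second step are the coefficients of $\prod_i(1+t\ip{Z_i}{\phi(x)})$ as a polynomial in $t$, so they take polynomial time to compute. Apart from evaluating $f$ and $\phi$, the running time is $m\cdot\mathrm{poly}(n,d,\log m)$. The statistics $U_j$ are those of \cite{Lee23}, the use of a band-limited approximation goes back to \cite{LNS99}, and the last step is the rearrangement of \cite{CFG10}.

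\begin{thm}\label{th:upper}
Assume \eqref{eq:A} and $m\ge(nd)^{16}$. There is a constant $C$ depending only on $K$ such that
\[
\E\,\WW^2(\hat\bmu,\bmu)\le C\left(\mathrm{app}+\frac{\log(1+d/n)}{\log m}+\frac{\sqrt d+\log n}{n}\right),
\]
where
\[
\mathrm{app}=\sum_s\pi_s\inf_{\theta\in\R^d}\E\big[(\eta_s(X)-f(X,s)-\ip\theta\Phi)^2\mid S=s\big].
\]
\end{thm}

By Proposition~\ref{pr:profile}, the same bound holds for the barycenter and, simultaneously, for the square roots of the costs of all PC classes. We have not optimized the exponent $16$.

The two main terms have different origins. At a single evaluation point, removing the bias at resolution $1/\omega$ inflates the variance to about $\exp(\omega^2d/n)$. Averaging over $m$ points compensates for this as long as $\omega^2d/n$ is a small multiple of $\log m$. However, all the points share the same labels. The covariance between two of them is governed by $\omega^2\ip{\phi(x)}{\phi(x')}/n$, which is typically $\omega^2\sqrt d/n$, and averaging does not reduce it.

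\begin{rem}[Nonlinear models]
Suppose that $X$ satisfies the feature conditions in \eqref{eq:A} and that $\eta(x)=\sigma(\ip\theta x)$, with $\sigma$ logistic and $|\theta|$ bounded. Given a bounded estimate $\hat\theta$ from an independent sample, take $f(x)=\sigma(\ip{\hat\theta}x)$ and $\phi(x)$ proportional to $\sigma'(\ip{\hat\theta}x)\,x$. Taylor's formula gives $\mathrm{app}\le C|\hat\theta-\theta|^4$. When this is of order $(d/n)^2$, it is absorbed by the other terms as soon as $n\ge d\log m$.
\end{rem}

\subsection{Unlabeled data versus time}

To reach the rate $\sqrt d/n$, the algorithm uses a very large unlabeled sample. This sample can be replaced by computation, so the obstruction in Theorem~\ref{th:comp} is not a shortage of data.

\begin{thm}\label{th:few}
In the linear model, there is an estimator that uses $2(nd)^{16}$ unlabeled points per group, with no limit on time, and satisfies $\E\,\WW^2(\hat\bmu,\bmu)\le C(\sqrt d+\log n)/n$.
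\end{thm}

\section{The optimal trade-off}\label{s:main}

\begin{thm}\label{th:main}
Assume \eqref{eq:H}. For all $n\ge2$, $d\ge1$ and $T\ge(nd)^C$,
\[
c\left(\frac{\min\{1,d/n\}}{\log T}+\min\Big\{1,\frac{\sqrt d}n\Big\}\right)\le\MM(n,d,T)\le C\left(\frac{\log(1+d/n)}{\log T}+\frac{\sqrt d+\log n}n\right).
\]
In particular, if $d\le n\le e^{\sqrt d}$, then
\[
\MM(n,d,T)\asymp\frac d{n\,\min\{\log T,\sqrt d\}}.
\]
Hypothesis \eqref{eq:H} is used only for the first term of the lower bound, whose constant depends on it.
\end{thm}

Thus the best rate in polynomial time is $d/(n\log n)$. For $0<\alpha\le1/2$ and $n$ polynomial in $d$, the rate $d^{1-\alpha}/n$ takes time $\exp(\Theta(d^\alpha))$. A similar smooth trade-off is known in sparse principal component analysis, where its optimality is supported by low-degree calculations \cite{DKWB24}. Here the whole curve follows from one reduction.

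\section{Conclusion}

With unlimited time, the cost of fairness can be estimated from $\sqrt d$ times fewer labels than the plug-in method needs. In polynomial time, under \eqref{eq:H}, the saving is exactly logarithmic when $d\le n\le e^{\sqrt d}$.

Several questions are left open. When $n<d$, our bounds differ by a factor $\log(1+d/n)$. At intermediate times, we do not know whether polynomially many unlabeled points suffice. We have assumed \eqref{eq:H}, and have not derived it from the exponential hardness of worst-case lattice problems. Finally, our hard designs are not log-concave. Does the gap persist for log-concave features?

\appendix
\section{Proofs}\label{s:proofs}

\begin{proof}[Proof of Proposition~\ref{pr:profile}]
The excess risk of $g$ is $\E|g(X,S)-\eta_S(X)|^2\ge\WW^2(\bmu,\mathsf P(g))$. In each group, draw a new prediction given $\eta_s(X)$ from an optimal coupling of $\mu_s$ with the $s$-th entry of $\mathsf P(g)$. This regressor has the same profile as $g$ and attains equality, which proves the formula. The first bound is then the triangle inequality for $\WW$. The second is Jensen's inequality applied to quantile functions.
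\end{proof}

\subsection{Lower bounds}

Both proofs use the following observation. Suppose that $\mu_2=\dots=\mu_k=\mu_0$ and $W_2(\mu_1,\mu_0)=\Delta$. Compare the targets $\bmu$, $\bar\nu$ and $\sqrt{\EE(\GG_\DP)}$ with their \emph{null values}, obtained when $\mu_1=\mu_0$. In quantile coordinates, the three distances are $\sqrt{\pi_1}\,\Delta$, $\pi_1\Delta$ and $\sqrt{\pi_1(1-\pi_1)}\,\Delta$. Each is at least $c_0\Delta$, where $c_0=\pi_1(1-\pi_1)$.

\begin{proof}[Proof of Theorem~\ref{th:stat}]
Under $\P_0$, let $X\sim\NN(0,I_d)$ and $Y\sim\NN(0,1)$ be independent in every group. Under $\P_1$, draw $v$ uniformly from $\{\pm d^{-1/2}\}^d$ and change the labels of group~1 to
\[
Y=\rho\ip vX+\sqrt{1-\rho^2}\,\xi,\qquad \rho^2=\min\{1/2,\sqrt d/n\},
\]
with $\xi$ standard Gaussian. Then $\Delta=\rho$, and the unlabeled data have the same law in both cases.

Let $\Lambda_v$ be the likelihood ratio of one labeled pair. Mehler's formula gives
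\[
\E_0\Lambda_v\Lambda_{v'}=\sum_{j\ge0}\rho^{2j}\ip v{v'}^j\le e^{2\rho^2|\ip v{v'}|}.
\]
For independent $v,v'$, the inner product $\ip v{v'}$ is an average of $d$ random signs. Hence
\[
\E_0(\mathrm d\P_1/\mathrm d\P_0)^2\le2e^{2n^2\rho^4/d}\le2e^2,
\]
and $\P_1(B)\le4\sqrt{\P_0(B)}$ for every event $B$. Let $B$ be the event that the estimate is at least $c_0\rho/2$ away from the null value. Either $\P_0(B)\ge1/64$ or $\P_1(B^c)\ge1/2$. In both cases the worst-case risk is at least $c\rho^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:comp}]
If $n<d$, we simulate $d$ labels and hand over the first $n$. We may therefore assume $n\ge d$. Put
\[
\tau=\frac1{200\sqrt n},\qquad\gamma=C_1\sqrt{n\ell/d},\qquad\kappa=e^{-\pi^2/50},
\]
where $C_1\ge1$ is an absolute constant chosen in Step~2.

\smallskip
\noindent\emph{Step 1: two families of instances.}
In groups $2,\dots,k$, the features are standard Gaussian and the label is the first feature plus standard Gaussian noise. These groups can be simulated directly, and $\mu_0=\NN(0,1)$.

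In group~1, the label is $\ip\theta X$ plus standard Gaussian noise, with $|\theta|=1$. In a null instance, $X\sim\NN(0,I_d)$, so $\mu_1=\mu_0$. In a planted instance, $X$ has the law $P_\theta$ with density
\[
1+\kappa\sin(2\pi\gamma\ip\theta x)
\]
with respect to $\NN(0,I_d)$. The perturbation is odd, so multiplying $X$ by a random sign makes it standard Gaussian. Hence all these instances satisfy \eqref{eq:A}.

For a planted instance, test against the $1$-Lipschitz function $u\mapsto\sin(2\pi\gamma u)/(2\pi\gamma)$. Since $\gamma\ge1$,
\begin{equation}\label{eq:sep}
W_2(\mu_1,\mu_0)\ge\frac{\kappa\,(1-e^{-8\pi^2\gamma^2})}{4\pi\gamma}\ge\frac1{16\gamma}.
\end{equation}
We now turn each case of $\CLWE_\ell$ into data from an instance of the same name. In the null case, let $w$ be any fixed unit vector.

\smallskip
\noindent\emph{Step 2: placing the secret.}
Draw $\theta'$ uniformly from the unit sphere and $\zeta\sim\NN(0,I_d)$. Set
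\[
t=\theta'+\tau\zeta,\qquad a=\ip{\theta'}{t/|t|}.
\]
Then $1-a^2=\tau^2|\zeta_\perp|^2/|t|^2$, where $\zeta_\perp$ is the component of $\zeta$ orthogonal to $\theta'$. Here $|\zeta_\perp|^2\sim\chi^2_{d-1}$ and $\E|t|^2\le2$. We can thus choose $C_1$ so that $\gamma^2(1-a^2)\ge\ell$ with probability at least $0.99$. If this inequality fails, we abort.

Otherwise, let $b=(1-a^2-\ell/\gamma^2)^{1/2}$, and draw $O$ uniformly among the orthogonal matrices with first column $t/|t|$. Define the unit vector
\[
\theta=O\,\big(a,\ b,\ \gamma^{-1}\sqrt\ell\,w,\ 0\big),
\]
where the blocks have sizes $1$, $1$, $\ell$ and $d-\ell-2$. The reduction does not know $\theta$.

Given $(t,a)$, both $\theta$ and $\theta'$ are uniform on the unit vectors whose inner product with $t/|t|$ is $a$. If we set $\theta=\theta'$ on the abort event, then $(\theta,t)$ and $(\theta',t)$ have the same law. Consequently,
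\begin{equation}\label{eq:hint}
t-\theta\sim\NN(0,\tau^2I_d),\quad\text{independently of }\theta.
\end{equation}

\smallskip
\noindent\emph{Step 3: the features.}
Take a fresh sample $(x,z)$ from $\CLWE_\ell$ and fresh standard Gaussian variables $u_1,u_2\in\R$ and $u_3\in\R^{d-\ell-2}$. Set
\[
X=O(u_1,u_2,x,u_3),\qquad z'=z+\gamma(au_1+bu_2)\pmod1.
\]
Keep $X$ with probability $(1+\sin2\pi z')/2$, and otherwise start again.

In the null case, $z'$ is uniform and independent of $X$, so a retained point is standard Gaussian. In the planted case, $z'=\gamma\ip\theta X+\xi/10$ modulo $1$. Hence $\E[\sin2\pi z'\mid X]=\kappa\sin(2\pi\gamma\ip\theta X)$, and a retained point has law $P_\theta$. In both cases the retention probability is $1/2$.

We generate in this way the at most $n+T$ covariates of group~1, labeled or not, that the estimator can use. Their conditional law given all the variables of Step~2 depends only on $\theta$. They are therefore independent of $t$ given $\theta$. We abort after $200(n+T)$ attempts, which happens with probability at most $0.01$.

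\smallskip
\noindent\emph{Step 4: the labels.}
Let $\mathbf X$ be the $n\times d$ matrix of labeled covariates of group~1. Its operator norm is unchanged by flipping the signs of rows, so $\|\mathbf X\|$ has the same law as for a standard Gaussian matrix. Thus $\E\|\mathbf X\|\le\sqrt n+\sqrt d\le2\sqrt n$. We abort if $\tau\|\mathbf X\|\ge1$, which has probability at most $0.01$.

Otherwise, we output the labels
\[
\mathbf Y=\mathbf Xt+\zeta',\qquad\zeta'\sim\NN(0,I_n-\tau^2\mathbf X\mathbf X^\top).
\]
By \eqref{eq:hint} and Step~3, the law of $\mathbf Y$ given $\theta$ and all the covariates is exactly $\NN(\mathbf X\theta,I_n)$.

\smallskip
\noindent\emph{Step 5: the test.}
The distributional statements above refer to an ideal experiment that never aborts. Instead, it continues the attempts of Step~3, or draws the missing data directly from the instance with parameter $\theta$. Given $\theta$, this experiment produces exact data from a null or a planted instance. It agrees with the reduction with probability at least $0.97$.

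Put $r=c_0/(16\gamma)$, and suppose that an estimator has worst-case risk less than $r^2/400$. This quantity equals $c\,d/(n\ell)$ for a constant $c$. Run the estimator, and answer ``planted'' if its output is at least $r/2$ away from the null value. By \eqref{eq:sep} and Markov's inequality, the answer in the ideal experiment is wrong with probability at most $0.01$. The total error probability is at most $0.04$. Every step takes time polynomial in $T$, including the computation of the one-dimensional Wasserstein distances in the test.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:comp}]
For (i), take $d=(\ell+2)^{\lceil2/\alpha\rceil}$. The risk is then at most $d/(n\ell^2)$, which is below the threshold of Theorem~\ref{th:comp} for large $\ell$. So $\CLWE_\ell$ is solved in polynomial time, and the theorem of \cite{BRST21} applies. The reduction is uniform, so a uniform estimator gives a uniform algorithm.

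For (ii), take $\ell=\lceil C'\log T\rceil$, with $C'$ so large that \eqref{eq:H} applies and $T^C\le2^{c_H\ell}$. If $\ell\le d-2$, use Theorem~\ref{th:comp}. Otherwise $\log T\ge cd$, and the claim follows from Theorem~\ref{th:stat}.
\end{proof}

\subsection{Upper bounds}

We work in one group. Constants depend only on $K$, and never on $C_0$.

Assumption \eqref{eq:A} gives $|\E\Phi|\le C$ and $\E e^{\ip v{\Phi-\E\Phi}}\le e^{C|v|^2}$. If $W$ is a sum of $L$ independent copies of $\Phi$, then $(W-\E W)/\sqrt L$ satisfies the same exponential bound. Averaging it over a Gaussian $v$ of small variance yields, for some $c_1>0$,
\begin{equation}\label{eq:sg}
\E e^{\ip v\Phi}\le e^{1+C|v|^2},\qquad \E e^{c_1|W|^2/L}\le e^{d+L},\qquad\big\||\Phi|^2\big\|_p\le C(d+p).
\end{equation}
The last inequality follows from the second with $L=1$.

We need to restrict two independent points to a thin level set of the score. The first lemma says that their inner product remains of order $\sqrt d$.

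\begin{lem}\label{le:tilt}
Let $w\ge0$ satisfy $0<\sup w\le e^L\,\E w(X)$ for an integer $L\ge1$. Let $(X',\Phi')$ be an independent copy of $(X,\Phi)$. For $\lambda=c/(\sqrt d+L)$,
\[
\E\big[w(X)w(X')\,e^{\lambda|\ip\Phi{\Phi'}|}\big]\le C\,(\E w(X))^2 .
\]
\end{lem}

\begin{proof}
Under $\tilde\E$, let all points be independent with density $w/\E w\le e^L$ relative to the law of $X$. Fix a sign and put $\chi(v)=\tilde\E e^{\pm\lambda\ip\Phi v}$, so that $\chi(v)^L=\tilde\E e^{\pm\lambda\ip Wv}$. By Jensen's inequality, a change of measure for $\Phi'$, and \eqref{eq:sg},
\[
\big(\tilde\E\chi(\Phi')\big)^L\le e^L\,\E\chi(\Phi')^L\le e^{L+1}\,\tilde\E e^{C\lambda^2|W|^2}.
\]
Changing the measure of the $L$ summands gives $\tilde\E e^{c_1|W|^2/L}\le e^{d+L+L^2}$. For small $c$ we have $C\lambda^2L\le c_1$, so Jensen's inequality implies
\[
\tilde\E e^{C\lambda^2|W|^2}\le\exp\big(C\lambda^2L(d+2L^2)/c_1\big)\le e^L.
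\]
Hence $\tilde\E\chi(\Phi')\le e^3$. Adding the bounds for the two signs proves the lemma.
\end{proof}

The second lemma converts local errors in a distribution function into an error in $W_2$.

\begin{lem}\label{le:rearr}
Let $F$ be a strictly increasing distribution function and $p_y=F(y)-F(y-1)$. Define $Q$ from $F$ as $\hat Q$ is defined from $\hat F$. Then
\[
\int_0^1|\hat Q-Q|^2\le\frac C{\omega^2}\bigg(1+\sum_{y=-M}^{M-1}\frac{(\hat F(y)-F(y))^2}{p_y}\bigg).
\]
\end{lem}

\begin{proof}
Put $e_y=|\hat F(y)-F(y)|$, $I_y=(F(y-1),F(y)]$ and $J_y=[F(y-1)-e_y,F(y)+e_y]$. Then $\omega|\hat Q-Q|\le\sum_y\mathbf 1_{J_y}$.

Let $\psi\ge0$ be square integrable, with uncentered Hardy--Littlewood maximal function $\psi^*$. Since $I_y\subset J_y$, we have $\int_{J_y}\psi\le(|J_y|/p_y)\int_{I_y}\psi^*$. The intervals $I_y$ are disjoint, so the Cauchy--Schwarz and maximal inequalities give
\[
\sum_y\int_{J_y}\psi\le C\|\psi\|_2\Big(\sum_y|J_y|^2/p_y\Big)^{1/2}.
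\]
Take the supremum over $\|\psi\|_2\le1$, and use $|J_y|=p_y+2e_y$ and $\sum_yp_y\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
If $\omega<1$, then $W_2^2(\delta_0,\mu)\le K^2\le K^2C_0\varepsilon$. Assume $\omega\ge1$. Since $\varepsilon\ge1/n$, we have $\omega^2\le n/C_0$, and $D\le2A\omega^2\le n$ once $C_0\ge2A$.

\smallskip
\noindent\emph{Step 1: normalization.}
When $\hat\Sigma$ is invertible, the estimator is invariant under invertible linear changes of the features. Whitening preserves \eqref{eq:A}, so we may assume $\E\Phi\Phi^\top=I$. The vector $\theta=\E[\Phi(Y-f(X))]$ then attains the infimum in $\mathrm{app}$, and $|\theta|\le2K$.

By \eqref{eq:sg}, $\E|\hat\Sigma-I|^2\le Cd^2/m$. The measure $\hat\mu$ is supported in $[-2\omega,2\omega]$. The event $|\hat\Sigma-I|>1/2$ therefore contributes at most $Cnd^2/m\le C/n$ to the risk.

From now on, condition on $\hat\Sigma$ outside this event. The $Z_i$ are independent and identically distributed, with mean $\tilde\theta=\hat\Sigma^{-1}\theta$. We have
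\[
|\tilde\theta|\le C,\qquad|\tilde\theta-\theta|\le C|\hat\Sigma-I|,\qquad\operatorname{Cov}(Z_i)\preceq CI,
\]
the last bound by Cauchy--Schwarz and \eqref{eq:A}. Put $t(x)=\ip{\tilde\theta}{\phi(x)}$ and $V(x)=f(x)+t(x)$. Then $\|V(X)\|_4\le C$.

\smallskip
\noindent\emph{Step 2: smoothing.}
Since $\sin^4+\cos^4\ge1/2$, we have $h(z)\asymp(1+|z|)^{-4}$ on $\R$. For complex $u$, $|\operatorname{sinc}u|\le Ce^{|\operatorname{Im}u|}/(1+|u|)$. It follows that $|h(z+u)|\le Ce^{2|u|}h(z)$ for real $z$ and complex $u$. Cauchy's estimate on a circle of radius $j$ gives
\begin{equation}\label{eq:kernel}
|H^{(j)}(z)|\le C^jh(z),\qquad j\ge1,\ z\in\R.
\end{equation}

Let $\zeta$ have density $h$, independently of $X$. Let $F(y)=\E H(y-\omega V(X))$ be the distribution function of $\omega V(X)+\zeta$. The function $Q$ of Lemma~\ref{le:rearr} is the quantile function of the variable obtained by rounding $\omega V(X)+\zeta$ up, clipping it to $[-M,M]$ and dividing by $\omega$. Its $L^2$ distance to $V(X)$ is at most
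\begin{equation}\label{eq:bias}
\frac{1+\|\zeta\|_2}\omega+\big\|V(X)\mathbf 1_{\{|V(X)|>\omega\}}\big\|_2\le\frac C\omega.
\end{equation}

Fix an integer $-M\le y<M$ and let $w(x)=h(y-\omega V(x))$. We have $h(z+u)\asymp h(z)$ for $u\in[-1,1]$, and $|V(X)|\le C$ with probability at least $1/2$. Hence
\begin{equation}\label{eq:mass}
p_y\asymp\E w(X)\ge c\,\omega^{-8}\ge c\,n^{-4}.
\end{equation}
The next two steps prove that
\begin{equation}\label{eq:goal}
\E\big(\hat F(y)-F(y)\big)^2\le Cp_y^2 .
\end{equation}

\smallskip
\noindent\emph{Step 3: Taylor approximation.}
Let $P_x$ be the Taylor polynomial of degree $D$ at $0$ of the function $z\mapsto H(y-\omega f(x)-\omega z)$. For $0\le j\le D$, write
\[
a_j(x):=P_x^{(j)}(t(x))=b_j(x)+r_j(x),\qquad b_j(x)=(-\omega)^jH^{(j)}(y-\omega V(x)).
\]
Then $0\le b_0\le1$, and \eqref{eq:kernel} gives $|b_j|\le(C\omega)^jw$ for $j\ge1$.

With $q=D+1-j$, Taylor's formula gives $|r_j|\le(C\omega)^{D+1}|t|^q/q!$. Using $\|t(X)\|_{4q}\le C\sqrt q$, $q!\ge(q/e)^q$ and $(u/\sqrt q)^q\le e^{u^2/2}$, we obtain
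\[
\|r_j\|_4\le(C\omega)^j(C\omega/\sqrt q)^q\le(C\omega)^je^{-q}e^{C_2\omega^2}.
\]
Fix $A=\max\{1,2C_2\}$. After enlarging $C$,
\begin{equation}\label{eq:rem}
\|r_j\|_4\le(C\omega)^je^{-D/2}.
\end{equation}

Define the polynomial $\Psi(\vartheta)=m^{-1}\sum_xP_x(\ip\vartheta{\phi(x)})$, where the sum runs over the evaluation points. The value $\Psi(\tilde\theta)$ is an empirical mean of $a_0$, and $\E b_0=F(y)$. Therefore
\begin{equation}\label{eq:mean}
\E\big(\Psi(\tilde\theta)-F(y)\big)^2\le C/m+e^{-D}.
\end{equation}

\smallskip
\noindent\emph{Step 4: the variance.}
Write $Z_i=\tilde\theta+\bar Z_i$ and expand the products in $U_j$. This gives the Hoeffding decomposition
\[
\hat F(y)-\Psi(\tilde\theta)=\sum_{j=1}^D\frac1{j!}\binom nj^{-1}\sum_{i_1<\dots<i_j}\big\langle\nabla^j\Psi(\tilde\theta),\,\bar Z_{i_1}\otimes\dots\otimes\bar Z_{i_j}\big\rangle .
\]
Given the evaluation points, the terms are centered and pairwise orthogonal. The tensor $\nabla^j\Psi(\tilde\theta)$ is an empirical mean of $a_j\Phi^{\otimes j}$, and $\binom nj^{-1}\le j!\,(e/n)^j$. Hence
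\begin{equation}\label{eq:var}
\E\big(\hat F(y)-\Psi(\tilde\theta)\big)^2\le\sum_{j=1}^D\frac{(C/n)^j}{j!}\Big(\big|\E[a_j\Phi^{\otimes j}]\big|^2+\frac1m\E\big[a_j^2|\Phi|^{2j}\big]\Big).
\end{equation}

Consider the first term in the bracket. For a function $b$,
\[
\big|\E[b\,\Phi^{\otimes j}]\big|^2=\E\big[b(X)b(X')\ip\Phi{\Phi'}^j\big].
\]
By \eqref{eq:mass}, Lemma~\ref{le:tilt} applies to $w$ with some $L\le C\log n$. It gives
\[
\big|\E[b_j\Phi^{\otimes j}]\big|^2\le(C\omega^2/\lambda)^j\,j!\,p_y^2 .
\]
With a constant weight, the same lemma gives $\|\ip\Phi{\Phi'}^j\|_2\le(C/\lambda)^jj!$. By Cauchy--Schwarz and \eqref{eq:rem},
\[
\big|\E[r_j\Phi^{\otimes j}]\big|^2\le(C\omega^2/\lambda)^j\,j!\,e^{-D}.
\]
Now $\omega^2/(n\lambda)\le C\omega^2(\sqrt d+\log n)/n\le C/C_0$. For large $C_0$, the contribution of the first term to \eqref{eq:var} is thus bounded by a geometric series with sum at most $C(p_y^2+e^{-D})$.

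For the second term, $\|a_j\|_4\le(C\omega)^j$ and \eqref{eq:sg} give
\[
\E\big[a_j^2|\Phi|^{2j}\big]\le\big(C\omega^2(d+j)\big)^j\le(C'\omega^2)^j(d^j+j!).
\]
Its contribution to \eqref{eq:var} is at most
\[
\frac1m\sum_{j=1}^D\frac{(CDd/n)^j}{j!}+\frac1m\sum_{j\ge1}\Big(\frac{C\omega^2}n\Big)^j .
\]
The second sum is at most $1$ for large $C_0$. The first is at most $e^{CDd/n}$ if $d\le n$, and at most $(d/n)^De^{CD}$ if $d>n$. In both cases it is at most $\exp(C'D\log(1+d/n))$. Since $D\log(1+d/n)\le(2A/C_0)\log m$, this is at most $\sqrt m$ for large $C_0$.

Fix such a $C_0$. Together with \eqref{eq:mean}, these bounds give
\[
\E\big(\hat F(y)-F(y)\big)^2\le C\big(p_y^2+e^{-D}+m^{-1/2}\big).
\]
We have $e^{-D}\le e^{-\omega^2}\le C\omega^{-16}$ and $m^{-1/2}\le n^{-8}$. By \eqref{eq:mass}, both are at most $Cp_y^2$, which proves \eqref{eq:goal}.

\smallskip
\noindent\emph{Step 5: conclusion.}
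Let $\tilde\mu$ be the law of $V(X)$. Lemma~\ref{le:rearr}, \eqref{eq:goal} and \eqref{eq:bias} show that
\begin{equation}\label{eq:core}
\E W_2^2(\hat\mu,\tilde\mu)\le C/\omega^2=CC_0\varepsilon.
\end{equation}
Finally,
\[
W_2(\tilde\mu,\mu)\le|\tilde\theta-\theta|+\|\eta(X)-f(X)-\ip\theta\Phi\|_2 .
\]
Averaging over $\hat\Sigma$ and summing over the groups with weights $\pi_s$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:few}]
For a law $P$ on $\R^d$, let $P^v$ be the law of $\ip vX$. Define
\[
\delta(P,P')=\sup_{|v|\le1}W_2(P^v,P'^v).
\]
Let $P$ be the law of the features, and let $P_m$ be the empirical measure of the second batch of $m=(nd)^{16}$ unlabeled points.

For laws on $\R$ with distribution functions $F$ and $F'$, the quantile coupling and the inequality $(a-b)^2\le4|\int_a^b|y|\,\mathrm dy|$ give $W_2^2\le4\int|y||F-F'|\,\mathrm dy$. At each $y$, consider the expected supremum over $v$ of the difference between the distribution functions of $P_m^v$ and $P^v$. It is at most $C\sqrt{d/m}$ by the Vapnik--Chervonenkis bound for halfspaces. It is also at most $2\P(|X|\ge|y|)\le Cd^2/y^4$. Hence
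\[
\E\,\delta^2(P_m,P)\le Cd(d/m)^{1/4}\le C/n.
\]

The feature laws satisfying \eqref{eq:A} form a separable set for $\delta$, because $\delta\le W_2$. In a fixed dense sequence, let $\tilde P$ be the first element that minimizes $\delta(\cdot,P_m)$ to within $1/m$. Then $\delta(\tilde P,P)\le2\delta(P_m,P)+1/m$.

Compute the $Z_i$ as before. Run the remaining steps of the algorithm with $m'=m\lceil e^{\sqrt d}\rceil$ evaluation points simulated from $\tilde P$, and with $m'$ in place of $m$ in $\varepsilon$. Then $\varepsilon\le2(\sqrt d+\log n)/n$. The proof of \eqref{eq:core} uses only that the evaluation points are independent and identically distributed, independent of the $Z_i$, and satisfy the upper moment bounds in \eqref{eq:A}. It therefore holds, conditionally on $\tilde P$, with $\tilde\mu=\tilde P^{\tilde\theta}$. Replacing $\tilde P$ by $P$ moves this measure by at most $C\delta(\tilde P,P)$ in $W_2$. The rest of the proof of Theorem~\ref{th:upper} is unchanged.
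\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The lower bound combines Theorem~\ref{th:stat} and Corollary~\ref{co:comp}(ii).

For the upper bound, let $m\ge(nd)^{16}$. By \eqref{eq:mass}, inequality \eqref{eq:goal} remains true if each $\hat F(y)$ is computed to within $n^{-4}$. The algorithm thus runs in time at most $m^{C_3}$ for a constant $C_3$. So does the computation of $\hat\nu$ and $\hat\EE(\GG_\DP)$ from the estimated quantile functions, which have $O(n)$ steps. Take $m=\lfloor T^{1/C_3}\rfloor$, and apply Theorem~\ref{th:upper} with $\mathrm{app}=0$ and Proposition~\ref{pr:profile}.
\end{proof}

\end{document}
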